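\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,microtype}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbD}{\mathbb{D}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\semi}{\mathsf{sc}}
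\newcommand{\Gauss}{\mathsf{G}}
\newcommand{\negl}{\mathsf{negl}}
\newcommand{\perms}{\mathsf{Perm}}
\newcommand{\convp}{\xrightarrow{p}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title[Real eigenvectors of Wigner tensors]{Universality of the number of real eigenvectors of Wigner tensors with smooth entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We count the real eigenvectors of a Wigner tensor $\cT$ of fixed order $r\ge3$ and dimension $n$, that is, the unit vectors $\bx$ which are eigenvectors of their own contraction $\cT\cdot\bx^{\otimes(r-2)}$. The entries have bounded moments of all orders. We assume that they either have smooth densities with moment bounds on the logarithmic derivatives, or contain a Gaussian component of variance at least $n^{-c}$, where $c=c(r)>0$. We prove that the number of eigenvectors is
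\[
 (1+o_{\bbP}(1))\,4\sqrt{\frac{2n}{\pi(r-2)}}\,(r-1)^{n/2},
\]
and that the empirical distribution of the eigenvalues has a Gaussian limit.

More generally, the number of eigenvalues in a window is asymptotic, in probability, to its expectation in the Gaussian Orthogonal Tensor Ensemble. This holds whenever the window lies between the extreme energies, stays away from the two threshold energies, and has expected count at least $\exp(n^{1-c})$. For this class of disorder, the quenched complexity of the spherical pure $r$-spin glass is therefore universal.

Without any smoothness assumption, and so for random signs, we obtain the quenched complexity of the local maxima above the threshold whose contractions have no further outlier.
\end{abstract}

\maketitle

\section{Introduction}
Fix $r\ge3$ and let $\cS$ be the collection of multisets of size $r$ drawn from $[n]$. For $S=\{i_1,\ldots,i_r\}\in\cS$, let $\#\perms(S)$ be the number of its distinct orderings. A \emph{Wigner tensor} is the symmetric array
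\[
 \cT_{i_1,\ldots,i_r}=\sqrt{r/\#\perms(S)}\;\xi_S,
\]
where the $\xi_S$ are independent, with mean $0$ and variance $1$, and $\sup_{n,S}\bbE|\xi_S|^k<\infty$ for every $k$. Gaussian $\xi_S$ give the Gaussian Orthogonal Tensor Ensemble (GOTE).

The \emph{contraction} of $\cT$ along $\bx\in\bbS^{n-1}$ is the matrix $M(\bx)=\cT\cdot\bx^{\otimes(r-2)}$, with entries $\sum\cT_{i,j,i_3,\ldots,i_r}x_{i_3}\cdots x_{i_r}$. Mukherjee and Talukdar \cite{MT} described its spectrum for the GOTE and deterministic $\bx$, and proved universality results for other entry laws. Much of the interest in contractions, however, comes from directions chosen by the tensor itself. A unit vector $\bx$ is an \emph{eigenvector} of $\cT$ with \emph{eigenvalue} $\lambda$ if $M(\bx)\bx=\lambda\bx$; see \cite{Qi}.

A generic tensor has $((r-1)^n-1)/(r-2)$ complex eigendirections \cite{CS}, but the number of real ones is random. The tensor analogue of Wigner's problem thus has two parts: how many real eigenvalues does a typical Wigner tensor have, and how are they distributed? We answer both questions for regular entry laws.

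The same problem is central in the theory of spin glasses. Put
\[
 f(\bx)=r^{-1/2}\langle\cT,\bx^{\otimes r}\rangle=\sum_{S\in\cS}\xi_S\phi_S(\bx),\qquad \phi_S(\bx)=\sqrt{\#\perms(S)}\prod_{i\in S}x_i.
\]
Then $\sqrt n f$ is the Hamiltonian of the spherical pure $r$-spin model, and its critical points on $\bbS^{n-1}$ are the eigenvectors of $\cT$. We call $E=f(\bx)/\sqrt n=\lambda/\sqrt{rn}$ the \emph{energy} of an eigenvector, and write $N_n(I)$ for the number of eigenvectors with energy in $I$. The vectors $\bx$ and $-\bx$ are counted separately. The exponential growth rate of $\bbE N_n(I)$ is the \emph{annealed} complexity, and the typical growth rate of $N_n(I)$ is the \emph{quenched} complexity.

\subsection{Preliminaries on the Gaussian ensemble}
Let $\gamma=\sqrt{r/(r-1)}$, and let $X(\bx)$ be the compression of $\sqrt{(r-1)/n}\,M(\bx)$ to $\bx^\perp$. At a point of energy $E$, the spherical Hessian of $f$ is $\sqrt{r(r-1)n}\,(X(\bx)-\gamma E)$.

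Write $W_k$ for a $k\times k$ GOE matrix with off-diagonal variance $1/n$, and $p_n$ for the mean eigenvalue density of $W_n$. Locally uniformly on $(-2,2)$, $p_n$ converges to the density of the semicircle law $\nu_\semi$ \cite{Mehta}. We have $\sum_S\phi_S(\bx)\phi_S(\bx')=\langle\bx,\bx'\rangle^r$. For the GOTE it follows that $f(\bx)$ and $r^{-1/2}$ times the spherical gradient are independent standard Gaussians, and that $X(\bx)$ is an independent copy of $W_{n-1}$. This is the block form of the representation in \cite[Lemma~3.2]{MT}.

By the Kac--Rice formula, the GOTE expectation of $N_n(I)$ is $\mu_n(I)=\int_I\varrho_n$, where, with $c_n=\mathrm{vol}(\bbS^{n-1})\sqrt n\,((r-1)n)^{(n-1)/2}$,
\begin{equation}\label{eq:rho}
\begin{split}
 \varrho_n(E)&=c_n(2\pi)^{-n/2}e^{-nE^2/2}\,\bbE|\det(W_{n-1}-\gamma E)|\\
 &=2\sqrt2\,n\,(r-1)^{(n-1)/2}\exp\Big(-\frac{r-2}{4(r-1)}nE^2\Big)p_n(\gamma E).
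\end{split}
\end{equation}
Auffinger, Ben Arous and \v{C}ern\'y \cite{ABC} deduced that $n^{-1}\log\mu_n(I)\to\sup_I\Sigma$ for every non-degenerate interval $I$, where
\[
 \Sigma(E)=\frac12+\frac12\log(r-1)-\frac{E^2}2+\int\log|\gamma E-s|\,d\nu_\semi(s).
\]
The function $\Sigma$ is even and strictly decreasing on $[0,\infty)$. Its positive zero $E_0$ is larger than the \emph{threshold energy} $E_\infty=2/\gamma$.

\subsection{Related works on tensor eigenvalues}
For the Gaussian expectation, see also \cite{Fyo,Bre}. Subag \cite{Sub} proved that for the GOTE, $N_n([E,\infty))/\mu_n([E,\infty))\to1$ when $E_\infty<E<E_0$. Subag and Zeitouni \cite{SZ21} reached all energies below $E_0$, and hence the total count, for $r\ge32$.

For non-Gaussian entries, Sawhney and Sellke \cite{SS} proved universality of the free energy and of the ground state energy. Chen, Lu and Sen \cite{CLS} established universality results for the annealed complexity when the disorder interpolates between a general law and the Gaussian one. Kim \cite{Kim} proved universality for a regularised annealed count, and showed that the exact annealed complexity can be non-universal for bounded disorder. Semicircle laws for contractions in deterministic directions appear in \cite{GCC,AGV,MT}.

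An expectation gives no lower bound on the typical count. To the best of our knowledge, the typical count had not been determined for non-Gaussian entries, and the law of large numbers for the total count is new even for the GOTE when $3\le r\le31$.

\subsection{Our contributions}
The first three items below assume that the entries are regular in the sense of Definition~\ref{def:regular}. All four hold for every fixed $r\ge3$.
\begin{itemize}\setlength{\itemsep}{6pt}
 \item \textbf{Eigenvalue counts.} Theorem~\ref{thm:local} shows that $N_n(I)/\mu_n(I)\convp1$ for windows $I\subseteq[-E_0,E_0]$ which stay away from $\pm E_\infty$ and have $\mu_n(I)$ large enough. Theorem~\ref{thm:total} gives the total count and the limiting eigenvalue distribution.
 \item \textbf{Quenched complexity.} Theorem~\ref{thm:quenched} identifies it with $\Sigma$ on all of $(-E_0,E_0)$.
 \item \textbf{Typical eigenvectors.} Theorem~\ref{thm:typical} shows that most eigenvectors in these windows are delocalised. Beyond the threshold, it also rules out additional outliers in their contractions.
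 \item \textbf{Arbitrary entry laws.} Theorem~\ref{thm:discrete} gives, with no regularity assumption, the quenched complexity of local maxima above the threshold whose contractions have no additional outlier.
\end{itemize}

The proof compares the first two Kac--Rice densities with their Gaussian counterparts up to a factor $1+o(1)$. These densities involve a contraction conditioned on an exponentially rare event and weighted by a nearly singular determinant. We regularise both ingredients so that the Lindeberg method \cite{Cha} produces multiplicative errors. Gaussian hypercontractivity \cite{Nel} then decouples the two determinants, which removes the restriction on $r$.

Four other ideas are borrowed: the reverse heat flow \cite{EPRSY}, the method of characteristics \cite{HL,vSW}, the treatment of large coordinates by freezing them and rotating the induced field \cite{SS}, and an inequality for the two-point exponent \cite{Sub}.

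\subsection{Notational conventions}
Limits are taken as $n\to\infty$. Positive constants $c,C$ may change from line to line and do not depend on $n$. We write $d\bx$ for the uniform probability measure on $\bbS^{n-1}$, and $\Pi_U$ for the orthogonal projection onto $U$. The centred Gaussian density with covariance $vI$ on a subspace $V$ is $\varphi^V_v$. The Stieltjes transform of $\nu_\semi$ is $m_\semi$. A \emph{sign change} is a diagonal orthogonal map of $\bbR^n$. It acts on arrays by multiplying $\xi_S$ by the product of the signs over $S$, with multiplicity.

\subsection{Organisation}
Section~\ref{sec:main} states the theorems and Section~\ref{sec:proofs} proves them. Supporting lemmas are proved in Appendix~\ref{sec:app}.

\section{Main results}\label{sec:main}
\subsection{Regular entry laws}
Throughout, $c_r>0$ is a small constant depending only on $r$. It is fixed in Section~\ref{sec:proofs}.

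\begin{definition}[Regular Wigner tensor]\label{def:regular}
A Wigner tensor is \emph{regular} if one of the following holds.
\begin{enumerate}
 \item[(a)] Each $\xi_S$ has a $C^\infty$ density $p_S$, and $\sup_{n,S}\bbE|p_S^{(j)}(\xi_S)/p_S(\xi_S)|^k<\infty$ for all $j,k$.
 \item[(b)] $\xi_S=\sqrt{1-v_n}\,\xi'_S+\sqrt{v_n}\,g_S$, where $\xi'$ is the array of any Wigner tensor, $g$ is an independent standard Gaussian array, and $n^{-c_r}\le v_n\le1$.
\end{enumerate}
\end{definition}

After standardisation, (a) covers the Gaussian and logistic laws, finite Gaussian mixtures, and the compactly supported density proportional to $e^{-1/(1-x^2)}\ind_{|x|<1}$. No symmetry is required, and only two moments need to match the Gaussian ones.

\subsubsection{Eigenvalue counts}
\begin{theorem}[Universality of eigenvalue counts]\label{thm:local}
Let $\cT$ be a regular Wigner tensor of order $r\ge3$, and fix $\kappa>0$. Let $I_n\subseteq[-E_0,E_0]$ be intervals at distance at least $\kappa$ from $\pm E_\infty$, with $\mu_n(I_n)\ge\exp(n^{1-c_r})$. Then
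\[
 N_n(I_n)/\mu_n(I_n)\convp1.
\]
\end{theorem}

In the interior of $[-E_0,E_0]$, the intervals may be exponentially short.

\begin{theorem}[Total count and limiting eigenvalue distribution]\label{thm:total}
For a regular Wigner tensor of order $r\ge3$,
\[
 \frac{N_n(\bbR)}{\sqrt n\,(r-1)^{n/2}}\convp4\sqrt{\frac{2}{\pi(r-2)}}.
\]
The empirical distribution of the eigenvalues $\lambda$, with one atom for each eigenvector, converges weakly in probability to $\cN\big(0,\frac{2r(r-1)}{r-2}\big)$.
\end{theorem}

\subsubsection{Quenched complexity}
\begin{theorem}[Universality of the quenched complexity]\label{thm:quenched}
Let $\cT$ be a regular Wigner tensor of order $r\ge3$.
\begin{enumerate}
 \item[(i)] For every open interval $I$ meeting $(-E_0,E_0)$, we have $n^{-1}\log N_n(I)\convp\sup_I\Sigma$.
 \item[(ii)] For every $E<E_0$ with $E\ne E_\infty$, we have $N_n([E,\infty))/\mu_n([E,\infty))\convp1$.
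\end{enumerate}
\end{theorem}

\subsubsection{Eigenvectors and their contractions}
\begin{theorem}[Typical eigenvectors]\label{thm:typical}
In the setting of Theorem~\ref{thm:local}, consider the eigenvectors $\bx$ with energy in $I_n$.
\begin{enumerate}
 \item[(i)] Let $B_n\subseteq\bbS^{n-1}$ be deterministic Borel sets, invariant under sign changes, with uniform measure tending to $0$. The proportion of eigenvectors in $B_n$ is $o_\bbP(1)$.
 \item[(ii)] If $I_n$ lies outside $[-E_\infty,E_\infty]$, then for every $\kappa'>0$ the proportion of eigenvectors with $\|X(\bx)\|_\op>2+\kappa'$ is $o_\bbP(1)$.
\end{enumerate}
\end{theorem}

\begin{remark}
By (i), most of these eigenvectors satisfy $\|\bx\|_\infty=(1+o(1))\sqrt{2\log n/n}$. By (ii), beyond the threshold their contractions typically have $\lambda$ as the only outlier. In a deterministic direction, the GOTE contraction has two outliers for $r\ge4$ and none for $r=3$ \cite{MT}.
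\end{remark}

\subsection{Arbitrary entry laws}
Let $N_n^\kappa(I)$ count the eigenvectors with energy in $I$ and $\|X(\bx)\|_\op\le2+\kappa$. At energies with $\gamma E>2+\kappa$, these are strict local maxima of $f$.

\begin{theorem}[Stable local maxima]\label{thm:discrete}
Let $\cT$ be any Wigner tensor of order $r\ge3$. If $E_\infty<a<b\le E_0$ and $0<\kappa<\gamma a-2$, then $n^{-1}\log N_n^\kappa((a,b))\convp\Sigma(a)$.
\end{theorem}

\begin{remark}
We do not prove Theorems~\ref{thm:local}--\ref{thm:typical} for discrete laws, where the Kac--Rice formula is unavailable. For regular laws, we obtain only the exponential rate at the energies $\pm E_\infty$.
\end{remark}

\section{Proofs of our main results}\label{sec:proofs}
We fix a small $\varepsilon=\varepsilon(r)>0$ and set
\[
 c_r=\varepsilon/2,\qquad t=n^{-\varepsilon},\qquad\eta=t/n,\qquad\delta=t^4.
\]
In a factor $t^{-C}$, the exponent $C$ depends only on $r$. The choice of $\varepsilon$ therefore makes such factors smaller than any prescribed power of $n$. We write $\negl$ for a term of size $O(e^{-cn\log n})$. Estimates are uniform in the directions and energies under consideration.

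\subsection{Extracting a Gaussian component}
Call an array $\zeta=(\zeta_S)$ \emph{admissible} if its entries are independent, have variance $1-t$, and each is the sum of a centred variable bounded by $t^{-1}$ and an independent centred Gaussian. Let $\zeta^\Gauss$ be the admissible array with Gaussian entries.

\begin{lemma}\label{lem:reduce}
The array of a regular Wigner tensor is within total variation distance $o(1)$ of $\zeta+\sqrt t\,g$, where $\zeta$ is admissible with uniformly bounded moments, and $g$ is an independent standard Gaussian array.
\end{lemma}

Our theorems are statements in probability, so we may assume that $\xi=\zeta+\sqrt t\,g$. Subscripts, as in $f_\zeta$ and $X_\zeta$, indicate the array being used. The map $\zeta\mapsto X_\zeta(\bx)$ is linear, and $\|X_\zeta(\bx)\|_{\mathrm F}\le\sqrt{2/n}\,\|\zeta\|_2$.

By \cite[Theorem~1.4]{SS}, bounded moments of order $2r+1$ imply that $\max f/\sqrt n$ is within $o_\bbP(1)$ of its Gaussian mean. Apply this to $\pm\xi$ and $\pm\zeta/\sqrt{1-t}$, and polarise. For some $C_0>2+E_0$, with probability tending to one, both $\xi$ and $\zeta$ satisfy
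\begin{equation}\label{eq:norm}
 |f(\bx)|\le C_0\sqrt n\quad\text{and}\quad\|X(\bx)\|_\op\le C_0\qquad\text{for all }\bx\in\bbS^{n-1}.
\end{equation}

\begin{lemma}\label{lem:global}
Fix $\alpha,C>0$. Let $\zeta$ be admissible, let $\bx\in\bbS^{n-1}$, and let $X$ be $X_\zeta(\bx)$ or $X_{\zeta+\sqrt tg}(\bx)$. With probability at least $1-e^{-n^{3/2}}$,
\[
 |n^{-1}\Tr(X-z)^{-1}-m_\semi(z)|\le\alpha\qquad\text{whenever }|z|\le C,\ \Im z\ge t^2.
\]
\end{lemma}

\subsection{Regularised determinants}
For an energy $E$, put $s=\gamma E$. A \emph{regularised determinant} is a function of one of two types.
\begin{enumerate}
 \item[(B)] $D(X)=|\det(X-s-\ii\eta')|$ with $\eta'\in\{\eta,2\eta\}$. This type is used only for $|E|\le E_\infty-\kappa$.
 \item[(S)] $D(X)=\exp\Tr\ell(X)$. Here $\ell$ ranges over a fixed family of functions, each constant outside a common compact interval, which is bounded in $C^j$ for every $j$. This type may be used for all $|E|\le C_0$.
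\end{enumerate}
We write $\bar D=\bbE D(W_{n-1})$. Fix $\kappa'\in(0,\kappa)$. If $|E|<E_\infty$, call $X$ \emph{good} when it has no eigenvalue within $n^{-2}$ of $s$. If $|E|>E_\infty$, call it \emph{good} when $\|X\|_\op\le2+\kappa'$.

\begin{lemma}\label{lem:sandwich}
Let $|E|\le E_0$ and $||E|-E_\infty|\ge\kappa$. There are regularised determinants $D,D^+$ with
\[
 (2-o(1))D(X)-D^+(X)\le|\det(X-s)|\ind\{X\text{ is good}\}\le D(X),
\]
and with $|\det(X-s)|\le D(X)$ whenever $\|X\|_\op\le C_0$. Both $\bar D$ and $\bar D^+$ are asymptotic to $\bbE|\det(W_{n-1}-s)|$. For type (B), we also have $\bbE D(W_{n-j})\le C\bar D$ for $j=2,3$.
\end{lemma}

The next lemma controls type (B). It makes no assumption on the eigenvectors or the norm of the deterministic part.

\begin{lemma}\label{lem:deformed}
Let $X^0$ be a deterministic symmetric matrix of size $n-1$, and let $U$ be a subspace of codimension at most one. Let $W$ be a GOE matrix on $U$ with off-diagonal variance $1/n$, extended by zero, and put $X=X^0+\sqrt\vartheta\,W$ with $\vartheta\in\{t,1\}$. Let $m_0(z)=n^{-1}\Tr(X^0|_U-z)^{-1}$, where $X^0|_U$ is the compression. Suppose that for every $y\in(0,1]$ there is $z_0$ with
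\begin{equation}\label{eq:H}
 z_0-\vartheta m_0(z_0)=s+\ii y,\qquad c\le\Im m_0(z_0)\le C.
\end{equation}
For $D$ of type (B) and $G=(X-s-\ii\eta')^{-1}$, the following hold.
\begin{enumerate}
 \item[(i)] For some deterministic $\mathfrak m$, $\bbE\exp(4|\log D(X)-\mathfrak m|)\le\exp(C\log^8n)$.
 \item[(ii)] For each unit vector $\bv\in U$, $\bbP(\langle\bv,|G|\bv\rangle>Ct^{-3})\le\exp(-n^{\varepsilon/2})$.
\end{enumerate}
\end{lemma}

\subsection{The Kac--Rice densities}
Take $k\in\{1,2\}$ unit vectors $\bx_a$ and energies $E_a$. Let $U$ be the orthogonal complement of the span of the $\bx_a$. For $k=2$ we always assume that the pair is \emph{far}, meaning $\|\bx_1\pm\bx_2\|\ge\delta$. We then put $q=\langle\bx_1,\bx_2\rangle$, and let $\bn_a$ be the unit vector in the span which is orthogonal to $\bx_a$ and points towards the other vector. Define
\[
 J^0\xi=\big(f(\bx_a),\,r^{-1/2}\partial_{\bn_a}f(\bx_a)\big)_{a\le k},\qquad J^1\xi=\big(r^{-1/2}\Pi_U\nabla f(\bx_a)\big)_{a\le k},
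\]
omitting the derivative in $J^0$ when $k=1$.

The space of arrays is the orthogonal sum of the spaces $\cH_j$ of arrays whose polynomial $f$ is homogeneous of degree $j$ in the $U$-variables. The maps $J^0$ and $J^1$ depend only on the components in $\cH_0$ and $\cH_1$ respectively, and $X(\bx_a)|_U$ depends only on the component in $\cH_2$. For $k=2$, the \emph{corner} $\bn_a^\top X(\bx_a)\bn_a$ depends only on $\cH_0$, and the \emph{border} $\Pi_UX(\bx_a)\bn_a$ only on $\cH_1$.

Let $\Gamma=\Gamma_0\oplus(\Gamma_1\otimes I_U)$ be the GOTE covariance of $(J^0,J^1)$. It is the identity for $k=1$. For $k=2$, $\Gamma_1$ has diagonal entries $1$ and off-diagonal entries $q^{r-1}$. The matrix $\Gamma_0$ is invertible for $|q|<1$, since a binary form of degree $r\ge3$ can take prescribed values and derivatives at two points. Its determinant is a trigonometric polynomial in the angle between the points. Hence $\|\Gamma^{-1}\|_\op\le t^{-C}$ for far pairs.

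Put $J=\Gamma^{-1/2}(J^0,J^1)$. It maps onto $V=\bbR^{k^2}\oplus U^k\subseteq\bbR^{k^2+kn}$, and $JJ^*=I_V$. The $\bx_a$ are eigenvectors with energies $E_a$ exactly when $J\xi=\bmm$, for a vector $\bmm\in\bbR^{k^2}\oplus\{0\}$ with $\|\bmm\|\le t^{-C}\sqrt n$. Given $\zeta$ and this constraint, $\xi$ is distributed as
\[
 \hat\xi=J^*\bmm+(I-J^*J)(\zeta+\sqrt t\,g).
\]
For regularised determinants $D_a$, define
\begin{equation}\label{eq:KR}
 \rho_\zeta=\frac{c_n^k}{\sqrt{\det\Gamma}}\,\varphi_t^V(\bmm-J\zeta)\,\cD(\zeta),\qquad\cD(\zeta)=\bbE_g\prod_{a\le k}D_a\big(X_{\hat\xi}(\bx_a)\big).
\end{equation}

Given $\zeta$, the field $f$ is Gaussian and almost surely Morse, so the Kac--Rice formula \cite[Chapter~6]{AW} applies. Suppose that $D_a(X)$ is replaced by $|\det(X-\gamma E_a)|$ times the indicator of a condition on $X$. Then $\int\rho_\zeta\prod_ad\bx_a\,dE_a$ is the conditional expected number of $k$-tuples of eigenvectors satisfying that condition.

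We write $\rho^\Gauss=\bbE\rho_{\zeta^\Gauss}$. For $k=1$,
\begin{equation}\label{eq:rhoG}
 \rho^\Gauss(E)=c_n(2\pi)^{-n/2}e^{-nE^2/2}\bar D\ge e^{-Cn}.
\end{equation}

\subsection{A multiplicative comparison principle}
The logarithmic gradient of $\varphi_t^V$ is unbounded, so we first flatten its tails. Let $V\subseteq\bbR^d$ with $d\le3n$, and choose thresholds $K_i\ge t^{-1}$. Fix a smooth even $\chi_0$ with $\ind_{[-1,1]}\le\chi_0\le\ind_{[-2,2]}$. Let $H_i$ be the even function with $H_i(0)=0$ and $H_i''=\chi_0(\cdot/K_i)$. For $\bb\in\{0,\pm\be_1,\ldots,\pm\be_d\}$ and $Y\in V$, put
\[
 \psi_\bb(Y)=(2\pi t)^{-\dim V/2}\exp\Big(-t^{-1}\sum_iH_i(Y_i)+\langle\bb,Y\rangle\Big).
\]
We have $H_i(y)\le y^2/2$, with equality for $|y|\le K_i$. Therefore
\begin{equation}\label{eq:flat}
 \psi_0-\sum_{i,\pm}e^{-K_i}\psi_{\pm\be_i}\le\varphi^V_t\le\psi_0.
\end{equation}

\begin{lemma}\label{lem:flat}
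Let $V=V_0\oplus V_1$, where the summands use disjoint sets of coordinates. Let $Y$ be Gaussian in $V$ with mean $\ba$ and covariance $v_0I\oplus v_1I$, where $v_0,v_1\in[0,1-t]$. Then
\[
 \bbE\psi_0(Y)\le(1+o(1))\exp\Big(t^{-2}\sum_i(|a_i|-K_i/2)_+^2\Big)\bbE\varphi_t^V(Y).
\]
If $|a_i|\le K_i/4$ for all $i$, then $\sum_{i,\pm}e^{-K_i}\bbE\psi_{\pm\be_i}(Y)=o(\bbE\varphi_t^V(Y))$.
\end{lemma}

Let $\cR\subseteq\cS$. A \emph{hybrid} is obtained from $\zeta$ by replacing some entries in $\cR$ with those of an independent $\zeta^\Gauss$. Let $\zeta^\cR$ be the hybrid in which all of them are replaced. A function $F\ge0$ of the array is \emph{$(d_S)$-tame on $\cR$} if the following holds for every hybrid and all distinct $S,S'\in\cR$. The expectation of $F$, with these two entries frozen at $u,u'$, can be written as $w_1+w_2$, where $w_1\ge0$ and, for $j+j'\le6$,
\begin{equation}\label{eq:tame}
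 |\partial_u^j\partial_{u'}^{j'}w_1|\le Cd_S^jd_{S'}^{j'}w_1,\qquad|\partial_u^j\partial_{u'}^{j'}w_2|\le e^{-n^{4/3}}(n+|u|+|u'|)^{Cn}.
\end{equation}

\begin{lemma}\label{lem:lindeberg}
Let $F$ be $(d_S)$-tame on $\cR$, with all $d_S\le t$.
\begin{enumerate}
 \item[(i)] $\bbE F(\zeta)\le\exp\big(C\sum_{S\in\cR}(d_S/t)^3\big)\big(\bbE F(\zeta^\cR)+\negl\big)$.
 \item[(ii)] Suppose that $\cR=\cS$, that $d_S/t\le n^{(1-r)/2+1/10}$ for all $S$, and that $F$ is invariant under sign changes. Then $\bbE F(\zeta)=(1+o(1))\bbE F(\zeta^\Gauss)+\negl$.
\end{enumerate}
\end{lemma}

The following lemma is the main step of the comparison, and we prove it here.

\begin{lemma}\label{lem:tame}
Let $F(\zeta)=\chi(\zeta)\psi_\bb(Y(\zeta))\cD(\zeta)$, where $Y$ is affine and $0\le\chi\le n^{Cn}$ does not depend on the entries in $\cR$. Then $F$ is tame on $\cR$ with
\[
 d_S=t^{-1}\sum_iK_i\,|\partial Y_i/\partial\zeta_S|+d_S',
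\]
in each of the following cases.
\begin{enumerate}
 \item[(i)] $k=1$, $\bx$ is arbitrary, and $d'_S=t^{-C}\sqrt n\prod_{i\in S}\max(|x_i|,n^{-1/2})$.
 \item[(ii)] $k=2$, $\|\bx_a\|_\infty\le t^{-C'}n^{-1/2}$ with $C'=C'(r)$, and $d'_S=t^{-C}n^{(1-r)/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first inequality in \eqref{eq:tame} is preserved by products and averages. It holds for $\psi_\bb(Y)$, because $|H_i'|\le2K_i$ and the higher derivatives of $H_i$ are bounded. It remains to treat $\cD$.

The derivative of $X_{\hat\xi}(\bx_a)$ in $\zeta_S$ is
\[
 B_S=X_{\be_S}(\bx_a)-X_{J^*J\be_S}(\bx_a).
\]
With $\Pi=\Pi_{\bx_a^\perp}$, the first term is a sum of at most $r^2$ matrices $\beta(\Pi\be_i)(\Pi\be_j)^\top$, where $|\beta|\le C\sqrt n\prod_{l\in S}\max(|x_{a,l}|,n^{-1/2})$. The second term vanishes in case (i).

In case (ii), we have $\|\bn_a\|_\infty\le t^{-C}n^{-1/2}$, so $\Pi_U$ has norm at most $t^{-C}$ on $\ell^1$. The two blocks of $J\be_S$ therefore satisfy
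\begin{equation}\label{eq:Je}
 \|(J\be_S)^0\|\le t^{-C}n^{-r/2},\qquad\|(J\be_S)^1\|_1\le t^{-C}n^{(1-r)/2}.
\end{equation}
Hence the second term has the form $\alpha\bn_a\bn_a^\top+\bv\bn_a^\top+\bn_a\bv^\top$, with $\bv\in U$, $|\alpha|\le t^{-C}n^{-(r+1)/2}$ and $\|\bv\|\le t^{-C}n^{-r/2}$.

In both cases the trace norm of $B_S$ is at most $d_S'$. For type (S), Fourier inversion and Duhamel's formula bound each derivative of $\Tr\ell$ by a constant times the product of the trace norms of its directions. This settles type (S).

For type (B), set the entries $S,S'$ to zero, and consider the event that each $X_\zeta(\bx_a)$ satisfies the conclusion of Lemma~\ref{lem:global} with a small constant. Changes of bounded rank, and compression to $U$, alter the normalised resolvent trace by $O(1/(nt^2))$. So this event has probability at least $1-2e^{-n^{3/2}}$. Let $w_2$ be the contribution of its complement. The bound on $w_2$ follows from Cauchy--Schwarz, since derivatives of $F$ of order at most six are always bounded by $n^CF$, and $D(X)\le(\|X\|_\op+3)^n$.

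On the event, \eqref{eq:H} holds with $\vartheta=t$ for all values of the two entries. To see this, put $z=s+\ii y$ and take $c_0>0$ with $\Im m_\semi(z)\ge2c_0$. The map $\omega\mapsto z+tm_0(\omega)$ preserves the closed disc of centre $z+tm_\semi(z)$ and radius $c_0t$. Any fixed point serves as $z_0$.

Now condition on the components of $g$ outside $\cH_2$. Lemma~\ref{lem:deformed} applies to each $X_{\hat\xi}(\bx_a)$. A derivative of $\log D$ is a bounded sum of real parts of traces $\Tr(GB_1\cdots GB_j)$, with $B_l\in\{B_S,B_{S'}\}$. Each trace is at most the product of the trace norms of the $|G|^{1/2}B_l|G|^{1/2}$.

Apply Lemma~\ref{lem:deformed}(ii) to the $U$-components of the boundedly many vectors in $B_S$ and $B_{S'}$. For the $\bn_a$-components, use $\||G|^{1/2}\bn_a\|^2\le n/t$ and $|\langle\be_i,\bn_a\rangle|\le t^{-C}n^{-1/2}$. With the bounds on $\beta,\alpha,\bv$, these trace norms are at most $d_S'$ and $d'_{S'}$, outside an event $\mathcal B$ of probability at most $C\exp(-n^{\varepsilon/2})$. On $\mathcal B$ they are larger by a factor of at most $n/t$. By Lemma~\ref{lem:deformed}(i) and the inequalities of H\"older and Jensen,
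\[
 \bbE\Big[\ind_{\mathcal B}\prod_aD_a\Big]\le e^{C\log^8n}\,\bbP(\mathcal B)^{1/2}\,\bbE\prod_aD_a.
\]
The prefactor is smaller than every power of $1/n$. This gives the bound on $w_1$.
\end{proof}

\subsection{Localised directions}
\begin{proposition}\label{prop:loc}
There are a constant $C_1=C_1(r)$ and an event $\Omega_0$, determined by $\zeta$, with $\bbP(\Omega_0)\to1$ and the following property. If $\bbD=\{\bx\in\bbS^{n-1}:\|\bx\|_\infty\le t^{-C_1}n^{-1/2}\}$, then for $k=1$,
\[
 \int_{\bbD^c}\bbE[\ind_{\Omega_0}\rho_\zeta(\bx,E)]\,d\bx=o(\rho^\Gauss(E)).
\]
\end{proposition}

\begin{proof}
Let $\tau=t^{-6}n^{-1/2}$. For $\bx\in\bbS^{n-1}$, put $A=\{i:|x_i|>\tau\}$. We shall take $C_1\ge6$, so we may assume $A\ne\emptyset$. Write $\bx=\by+\bz$ with $\by\in\bbR^A$ and $\bz\in\bbR^{A^c}$. Set $L=n\|\by\|^2$, so that $|A|\le t^{12}L$. Let $\bh(\by)=r^{-1/2}(\partial_jf_\zeta(\by))_{j\notin A}$, and let $u=\sqrt nE$.

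\emph{Step 1: the event.} Let $\Omega_\by$ be the event that $\hat\by=\by/\|\by\|$ satisfies
\begin{equation}\label{eq:window}
 |f_\zeta(\hat\by)|\le t^3\sqrt n,\qquad\big|\|\bh(\hat\by)\|^2-(1-t)n\big|\le t^3n,
\end{equation}
and also $\sum_j(|h_j(\hat\by)|-t^{-8}/4)_+^2\le t^3n$. The $h_j(\hat\by)$ are independent and centred, with variance $1-t$ and sub-Gaussian norm $O(1/t)$. By the Hoeffding and Bernstein inequalities, the three bounds hold with half their right sides, except with probability $Ce^{-ct^{10}n}$.

An $n^{-2r}$-net of all pairs $(A,\hat\by)$ has at most $\exp(Ct^{12}n\log n)$ points. So all the $\Omega_\by$ hold together with probability tending to one. Let $\Omega_0$ be their intersection with the event that $\zeta$ satisfies \eqref{eq:norm}.

On $\Omega_0$ we have $\rho_\zeta\le C^nt^{-n/2}$. The directions with $\|\bz\|<t$ have measure at most $C^nt^{(1-t^{12})n}$, and so contribute $\negl$. From now on $\|\bz\|\ge t$.

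\emph{Step 2: replacement.} Let $U'=\{\bv\in\bbR^{A^c}:\bv\perp\bz\}$, which has codimension $|A|$ in $\bx^\perp$. Put
\[
 Y=\big(u-f_\zeta(\bx),\ r^{-1/2}\Pi_{U'}\nabla f_\zeta(\bx)\big)\in\bbR\oplus U'.
\]
Use the threshold $\sqrt n/t$ in the first coordinate and $t^{-8}$ in the others. Bounding the remaining $|A|$ Gaussian factors by their maxima gives
\[
 \ind_{\Omega_0}\rho_\zeta\le F:=\ind_{\Omega_\by}\,c_n\,t^{-|A|/2}\psi_0(Y)\cD(\zeta).
\]
Let $\cR$ consist of the multisets with at least two elements outside $A$, counted with multiplicity. The event $\Omega_\by$ does not involve these entries. Since $|\langle\bz,\nabla\phi_S\rangle|\le r|\phi_S|$, we have $\|\Pi_{U'}\nabla\phi_S\|_1\le\|\nabla\phi_S\|_1+r\sqrt n|\phi_S|/t$. By Lemma~\ref{lem:tame}(i), $F$ is tame on $\cR$ with
\[
 d_S=t^{-C}\sqrt n\prod_{i\in S}\max(|x_i|,\tau)\le t^{-C}n^{-1/2}.
\]
The multisets disjoint from $A$ have $\sum d_S^3\le t^{-C}n^{(3-r)/2}$. Those meeting $A$ have $\sum d_S^2\le t^{-C}L$. By Lemma~\ref{lem:lindeberg}(i), we may thus make the entries in $\cR$ Gaussian at the cost of a factor $\exp(t^{-C_1}(1+n^{-1/2}L))$ and a term $\negl$. This defines $C_1\ge6$.

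\emph{Step 3: the determinant.} If $\|X\|_\op\le n^r$, then $D(X)\le n^{C|A|}D(X|_{U'})$. The inequality $D(X|_{U'})\le n^{C|A|}D(X)$ always holds. For type (S), both follow from interlacing. For type (B), they follow because the relevant Schur complement has singular values between $\eta$ and $C(1+\|X\|_\op)^2/\eta$. The event $\|X\|_\op>n^r$ contributes $\negl$.

The compression $X_\xi(\bx)|_{U'}$ involves only entries in $\cR$. After the replacement it is a GOE matrix, independent of $Y$ and of the other entries. So $\cD$ may be replaced by $n^{C|A|}\bar D$.

\emph{Step 4: the induced field.} Condition on the entries outside $\cR$, and write $\bh=\bh(\by)$. Then $Y$ is Gaussian, with mean
\[
 \ba=\big(u-f_\zeta(\by)-\sqrt r\langle\bh,\bz\rangle,\ \Pi_{U'}\bh\big).
\]
Its covariance is $v_0\oplus v_1I$, where, for $\theta=\|\by\|^2$,
\[
 v_0=(1-t)\big(1-\theta^r-r\theta^{r-1}(1-\theta)\big),\qquad v_1=(1-t)(1-\theta^{r-1}).
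\]
On $\Omega_\by$, the first coordinate of $\ba$ is $O(\sqrt n)$, and $\|\Pi_{U'}\bh-\bh\|_\infty\le2\sqrt n\tau/t=2t^{-7}$. Lemma~\ref{lem:flat} and the third condition in $\Omega_\by$ give $\bbE\psi_0(Y)\le2e^{tL}\Phi$, where
\[
 \Phi=\varphi^\bbR_{t+v_0}\big(u-f_\zeta(\by)-\sqrt r\langle\bh,\bz\rangle\big)\,\varphi^{U'}_{t+v_1}(\Pi_{U'}\bh).
\]

Fix $A$ and $\by$. Drop the constraint $\|\bz\|_\infty\le\tau$, and average $\Phi$ over the sphere of radius $\sqrt{1-\theta}$ in $\bbR^{A^c}$. By rotation invariance, the average $\bar\Phi$ depends on the array only through $f_\zeta(\hat\by)$ and $\|\bh(\hat\by)\|$. On the window \eqref{eq:window}, $\log\bar\Phi$ oscillates by at most $Ct^2n\theta^{(r-1)/2}\le Ct^2L$, because both variances are at least $t$.

For a Gaussian array, this window has probability at least $1/2$, and $\bbE\bar\Phi=\varphi_1^\bbR(u)\varphi_1^{U'}(0)$. Consequently, throughout the window,
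\[
 \bar\Phi\le2e^{Ct^2L}(2\pi)^{-(n-|A|)/2}e^{-u^2/2}.
\]

\emph{Step 5: summation.} All the factors depending on $L$ or $|A|$ multiply to at most $e^{L/100}$. For fixed $A$ and uniform $\bx$, the moments of $n\|\bx_A\|^2$ are bounded by those of $\chi^2_{|A|}$. Hence $\int e^{n\|\bx_A\|^2/4}d\bx\le2^{|A|/2}$. Outside $\bbD$ we have $L\ge\max(t^{-2C_1},t^{-12}|A|)$. The integral in the statement is therefore at most
\[
 C\rho^\Gauss(E)\sum_{j\ge1}(2n)^j\exp\Big(t^{-C_1}-\frac{t^{-2C_1}+t^{-12}j}{10}\Big)+\negl=o(\rho^\Gauss(E)).\qedhere
\]
\end{proof}

\subsection{Delocalised directions}
\begin{proposition}\label{prop:deloc}
Let $k\in\{1,2\}$ and $\bx_a\in\bbD$. The average of $\bbE\rho_\zeta$ over the $2^n$ sign changes, applied simultaneously to the $\bx_a$, equals $(1+o(1))\rho^\Gauss+\negl$.
\end{proposition}

\begin{proof}
Take $Y=\bmm-J\zeta$. Use thresholds $t^{-C}\sqrt n\ge4\|\bmm\|$ in the first $k^2$ coordinates and $t^{-1}$ in the others. Replace $\varphi_t^V$ by $\psi_\bb$ in \eqref{eq:KR}. The bounds \eqref{eq:Je} hold for $k=1$ as well, so by Lemma~\ref{lem:tame} the resulting function is tame on $\cS$ with $d_S=t^{-C}n^{(1-r)/2}$.

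Its average over sign changes of the array is tame and invariant. By Lemma~\ref{lem:lindeberg}(ii), we may replace $\zeta$ by $\zeta^\Gauss$ in this average. For $\zeta^\Gauss$, the vector $Y$ is independent of $\cD$ and has mean $\bmm$ and covariance $(1-t)I_V$. Now \eqref{eq:flat} and Lemma~\ref{lem:flat} give matching upper and lower bounds. Finally, a sign change of the array has the same effect on $\rho_\zeta$ as the corresponding sign change of the directions.
\end{proof}

\subsection{Pairs of eigenvectors}
\begin{proposition}\label{prop:pairs}
Let $|E_a|\le E_0$ and $|E_1-E_2|\le1/n$, and let $D_a$ be the function $D$ given by Lemma~\ref{lem:sandwich} at energy $E_a$. Then
\[
 \iint_{\mathrm{far}}\rho^\Gauss(\bx_1,\bx_2,E_1,E_2)\,d\bx_1d\bx_2\le(1+o(1))\rho^\Gauss(E_1)\rho^\Gauss(E_2).
\]
\end{proposition}

\begin{proof}
Write the ratio of the integrand to $\rho^\Gauss(E_1)\rho^\Gauss(E_2)$ as $R_1(q)R_2(q)$. Here $R_1$ comes from the Gaussian densities and $R_2$ from the determinants.

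\emph{The densities.} On the great circle through the two points, $f$ has covariance $K(\theta)=\cos^r\theta$. The sum and the difference of the two halves of $J^0$ are independent. Given the derivatives, $(f(\bx_1)+f(\bx_2))/\sqrt2$ has variance $v=1+K-K'^2/(r+K'')$, evaluated at $\cos\theta=q$. Simplifying,
\[
 1-\frac1v=k_r(q):=\frac{q^r-q^{2r-2}}{1-q^{2r-2}+(r-1)q^{r-2}(1-q^2)}.
\]
Discard the quadratic form in the differences, and put $E=(E_1+E_2)/2$. This gives
\[
 R_1\le(1+o(1))(\det\Gamma_0)^{-1/2}(1-q^{2r-2})^{-(n-2)/2}\exp(nE^2k_r(q)).
\]
Since $\Gamma_0=I+O(|q|)$ and $k_r(q)=O(|q|^3)$, we have $R_1\le1+o(1)$ for $|q|\le n^{-2/5}$.

The density of $q$ is at most $\sqrt n(1-q^2)^{(n-3)/2}$. For far pairs, its product with $R_1$ is thus at most $n^Ce^{nQ_E(q)}$, where
\[
 Q_E(q)=\frac12\log\frac{1-q^2}{1-q^{2r-2}}+E^2k_r(q).
\]
Subag \cite[Lemma~7]{Sub} proved that $\sup_{\alpha\le|q|<1}Q_{E_0}(q)<0$ for every $\alpha>0$; see also \cite[Section~5]{SZ17}. The same is clear for $Q_0$, and $Q_E$ is a convex combination of these two functions. Near zero, $Q_E(q)=-q^2/2+O(|q|^3)$. Hence $Q_E(q)\le-cq^2$ on $(-1,1)$.

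\emph{The determinants.} Condition on the components in $\cH_0$ and $\cH_1$. The compressions $X(\bx_a)|_U$ are GOE matrices with correlation $q^{r-2}$. Put $p=1+|q|$. Gaussian hypercontractivity \cite{Nel}, in its two-function form, gives $\bbE[D_1D_2]\le\|D_1\|_p\|D_2\|_p$. By interpolation,
\[
 \|D_a\|_p\le\|D_a\|_1\big(\|D_a\|_2/\|D_a\|_1\big)^{2|q|}\le e^{C|q|\log^8n}\|D_a\|_1.
\]
For type (B), the last step is Lemma~\ref{lem:deformed}(i) with $X^0|_U=0$ and $\vartheta=1$, where \eqref{eq:H} is the semicircle equation. For type (S), it is Gaussian concentration.

By orthogonal invariance, $\|D_a\|_1=\Psi_a(\beta_a,\alpha_a)$ depends only on the squared norm $\beta_a$ of the border and on the corner $\alpha_a$. We claim that
\begin{equation}\label{eq:Lip}
 |\Psi_a(\beta,\alpha)-\Psi_a(1,0)|\le C(|\beta-1|+|\alpha|)\bar D_a.
\end{equation}
For type (B), use Lemma~\ref{lem:sandwich} and the expansion
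\[
 \det(X-z)=(\alpha-z)\det(W_{n-2}-z)-\beta\det(W_{n-3}-z),
\]
in which $W_{n-3}$ is a compression of $W_{n-2}$. For type (S), $\Tr\ell$ changes by at most $C\min(1,|\beta-1|+|\alpha|)$, by interlacing and the trace norm bound. This proves \eqref{eq:Lip}. Averaging it over the unconditioned law gives $\Psi_a(1,0)=(1+o(1))\bar D_a$.

Given $J\xi=\bmm$, the second moment of $|\beta_a-1|+|\alpha_a|$ is at most $n^C$ for far pairs. It is $o(1)$ for $|q|\le n^{-2/5}$, as we now check. The border is centred and isotropic, with variance $(1-O(q^2))/n$ per coordinate. The variable $\sqrt n\alpha_a$ has conditional variance at most $2$. Its covariances with $f(\bx_1)$ and $f(\bx_2)$ are $O(|q|)$, and $\Gamma_0^{-1}=I+O(|q|)$. So its conditional mean is $O(|q|\sqrt n)$.

It follows that $R_2\le1+o(1)$ for $|q|\le n^{-2/5}$, and $R_2\le e^{C\log^8n}$ for all far pairs. The range $|q|\le n^{-2/5}$ contributes at most $1+o(1)$ to the integrated ratio. The remaining range contributes at most $\exp(C\log^8n-cn^{1/5})$.
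\end{proof}

Pairs which are not far are handled by a packing bound.

\begin{lemma}\label{lem:cluster}
There is an event $\Omega_1$, with $\bbP(\Omega_1^c)\le\exp(-n^{1+\varepsilon})$, on which the following holds. Let $\bx$ be an eigenvector with energy in $[-E_0,E_0]$. Within distance $\delta$ of $\bx$ there are at most $\Lambda=\exp(Ctn\log n)$ eigenvectors $\bx'$, with energies $E'$, such that $X(\bx')$ has no eigenvalue within $n^{-2}$ of $\gamma E'$.
\end{lemma}

\subsection{Proofs of Theorems~\ref{thm:local} and \ref{thm:typical}}
For an interval $I\subseteq I_n$, let $N^*(I)$ count the eigenvectors $\bx\in\bbD$ with energy in $I$ and $X(\bx)$ good. The set $\bbD$ is invariant under sign changes and has measure $1-o(1)$. By the Kac--Rice formula, Lemma~\ref{lem:sandwich} and Proposition~\ref{prop:deloc},
\[
 \bbE N^*(I)=(1+o(1))\mu_n(I).
\]
The terms $\negl$ are absorbed by \eqref{eq:rhoG}. B\'ezout's theorem gives $N^*(I)\le2(r-1)^n$, so $\bbE[N^*(I)\ind_{\Omega_1^c}]\le1$.

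Suppose that $|I|\le1/n$. By Propositions~\ref{prop:deloc} and \ref{prop:pairs}, the expected number of far ordered pairs counted by $N^*(I)$ is at most $(1+o(1))\mu_n(I)^2$. On $\Omega_1$ there are at most $2\Lambda N^*(I)$ other pairs. Hence
\[
 \bbE\big[(N^*(I)-\mu_n(I))^2\ind_{\Omega_1}\big]\le o(\mu_n(I)^2)+C\Lambda\mu_n(I).
\]
Split $I_n$ into at most $Cn$ such intervals. The triangle and Cauchy--Schwarz inequalities give
\[
 \bbE\big[|N^*(I_n)-\mu_n(I_n)|\ind_{\Omega_1}\big]\le o(\mu_n(I_n))+C\sqrt{n\Lambda\mu_n(I_n)}.
\]
Since $\mu_n(I_n)\ge\exp(n^{1-\varepsilon/2})\gg n\Lambda$, we conclude that $N^*(I_n)/\mu_n(I_n)\convp1$.

Let $\Omega$ be the intersection of $\Omega_0$ and \eqref{eq:norm}, and put $Z=\ind_\Omega N_n(I_n)/\mu_n(I_n)$. Lemma~\ref{lem:sandwich} and Propositions~\ref{prop:loc} and \ref{prop:deloc} give $\bbE Z\le1+o(1)$. Since $N_n\ge N^*$, we also have $\bbE(1-Z)_+\to0$. Therefore $\bbE|Z-1|\to0$, which proves Theorem~\ref{thm:local}.

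The same first moment bound, restricted to directions in $B_n$, is $o(\mu_n(I_n))$. This proves Theorem~\ref{thm:typical}(i). Part (ii) follows from $N^*(I_n)/N_n(I_n)\convp1$, since $\kappa'$ may be taken arbitrarily small. \qed

\subsection{Proofs of Theorems~\ref{thm:total} and \ref{thm:quenched}}
We first show that for every non-empty closed $K\subseteq\bbR$ and every $\alpha>0$,
\begin{equation}\label{eq:upper}
 \bbP\big(N_n(K)\le\exp(n\sup\nolimits_K\Sigma+n\alpha)\big)\to1.
\end{equation}
On $\Omega$, all energies and spectra lie in $[-C_0,C_0]$. Use a determinant of type (S) with $\ell=\frac12\log((\cdot-s)^2+\beta^2)$ on that interval. By Propositions~\ref{prop:loc} and \ref{prop:deloc},
\[
 \bbE[\ind_\Omega N_n(K)]\le2\int_{K\cap[-C_0,C_0]}\rho^\Gauss(E)\,dE.
\]
Gaussian concentration and the semicircle law give $n^{-1}\log\bar D\to\int\ell\,d\nu_\semi$, uniformly in $E$. Taking $\beta$ small, \eqref{eq:upper} follows from \eqref{eq:rhoG} and Markov's inequality.

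Theorem~\ref{thm:quenched}(i) follows from \eqref{eq:upper}, the continuity of $\Sigma$, and Theorem~\ref{thm:local} applied to a small subinterval of $I$. For (ii), the unique maximiser of $\Sigma$ on $[E,\infty)$ is $\max(E,0)\ne E_\infty$. Apply Theorem~\ref{thm:local} to a small neighbourhood of this point in $[E,\infty)$. The rest of the half-line contributes an exponentially small proportion of $\mu_n$ and, by \eqref{eq:upper}, of $N_n$.

The same argument gives $N_n(\bbR)/\mu_n(\bbR)\convp1$. Since $p_n(0)\to1/\pi$, Laplace's method in \eqref{eq:rho} yields
\[
 \mu_n(\bbR)\sim\frac{2\sqrt2\,n}{\pi}(r-1)^{(n-1)/2}\sqrt{\frac{4\pi(r-1)}{(r-2)n}}=4\sqrt{\frac{2n}{\pi(r-2)}}(r-1)^{n/2}.
\]
Finally, apply Theorem~\ref{thm:local} to $I_n=(a,b)/\sqrt{rn}$. In the variable $\lambda=\sqrt{rn}E$, the density \eqref{eq:rho} is asymptotically proportional to $\exp(-\frac{r-2}{4r(r-1)}\lambda^2)$. This proves Theorem~\ref{thm:total}. \qed

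\subsection{Proof of Theorem~\ref{thm:discrete}}
Let $\tilde\xi=\sqrt{1-v}\,\xi+\sqrt v\,g$ with $v=n^{-c_r}$. This array is regular. By the norm bound used for \eqref{eq:norm}, with probability tending to one, $f_\xi/\sqrt n$ and $f_{\tilde\xi}/\sqrt n$ are bounded in $C^3(\bbS^{n-1})$ and differ there by $o(1)$. Derivatives are measured in operator norm.

Consider a critical point of either function with energy above $a$ and $\|X\|_\op\le2+\kappa$. Its Hessian is uniformly negative definite. So both functions are uniformly concave on a ball of fixed radius around it, and the other function has a unique critical point in that ball, at distance $o(1)$. This correspondence is injective, and changes the energy and $\|X\|_\op$ by $o(1)$. For small fixed $\alpha>0$, with tildes denoting counts for $\tilde\xi$, we obtain
\[
 \tilde N_n^{\kappa/2}((a+\alpha,a+2\alpha))\le N_n^\kappa((a,b))\le\tilde N_n((a-\alpha,\infty)).
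\]
By Theorems~\ref{thm:quenched}(i) and \ref{thm:typical}(ii), the two sides have exponential rates $\Sigma(a+\alpha)$ and $\Sigma(a-\alpha)$. Let $\alpha\downarrow0$. \qed

\appendix
\section{Proofs of supporting lemmas}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
We first approximate each entry by $\zeta'+\sqrt{2t}\,g'$, where $\zeta'$ has bounded moments and $g'$ is an independent standard Gaussian. In case (b), this representation is exact.

In case (a), write $p=p_S$, fix a large $k$, and put $p_t=\sum_{j<k}(-t)^jp^{(2j)}/j!$. Then
\[
 \frac d{dt}e^{t\partial^2}p_t=e^{t\partial^2}\frac{(-t)^{k-1}}{(k-1)!}p^{(2k)}.
\]
So $e^{t\partial^2}p_t-p=O(t^k)$ in $L^1((1+x^2)dx)$. Moreover $|p_t-p|\le tRp$, where $R=\sum_{1\le j\le2k}|p^{(j)}/p|$ has bounded moments. The negative part of $p_t$ is therefore at most $(tR)^kp$, which is also $O(t^k)$ in this norm. Let $\zeta'$ have density proportional to $(p_t)_+$. Then $\zeta'+\sqrt{2t}\,g'$ matches $\xi_S$ up to $O(t^k)$ in total variation, mean and variance.

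In either case, let $b$ be the centred version of $\zeta'\ind\{|\zeta'|\le1/(2t)\}$. Truncation changes the law, mean and variance by $O(t^k)$. Thus $\xi_S$ is within total variation distance $O(t^{k-1})$ of $b+\cN(0,1-\Var b)$, and $1-\Var b=2t+O(t^k)$. Split off a Gaussian of variance $t$, and choose $k$ with $n^rt^{k-1}\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:global}]
Let $y=\Im z$ and $B_S=X_{\be_S}(\bx)$. Then $\sum_S\|B_S\|_{\mathrm F}^2\le n$ and $\|B_S\|_{\mathrm F}\le\sqrt{2/n}$. The third derivative of $n^{-1}\Tr(X-z)^{-1}$ in the entry $S$ is at most $6\|B_S\|_{\mathrm F}^3/(ny^4)$. By the Lindeberg method, the mean is within $t^{-C}n^{-1/2}$ of its Gaussian value, which is $m_\semi(z)+o(1)$.

We now argue as in \cite{GZ}. The real and imaginary parts of $(\cdot-z)^{-1}$ are differences of convex $Cy^{-2}$-Lipschitz functions. The corresponding normalised traces are convex $C/(ny^2)$-Lipschitz functions of the array. Apply Gaussian concentration to the Gaussian parts of the entries, and Talagrand's inequality to the bounded parts. A deviation of size $\alpha/4$ has probability at most $C\exp(-cn^2t^{10})$. A union bound over a polynomial grid of values of $z$ finishes the proof.
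\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sandwich}]
Suppose first that $|E|<E_\infty$. Put $D_y(X)=|\det(X-s-\ii y)|$, $D=D_\eta$ and $D^+=D_{2\eta}$. On $y\ge0$, $D_y$ is a product of non-negative increasing convex functions, and so is convex. Hence $2D-D^+\le D_0\le D$. If $X$ is not good, then $D_0\le n^{-2}\eta^{-1}D$. This proves the pointwise bounds.

The function $F(z)=\log\bbE|\det(W_{n-1}-z)|$ is continuous and subharmonic, and is at most $n\log(|z|+C)$. Therefore
\[
 F(s+\ii y)-F(s)\le\frac1\pi\int\frac{y}{v^2+y^2}\big(F(s+v)-F(s)\big)\,dv.
\]
By \eqref{eq:rho} and Stirling's formula,
\begin{equation}\label{eq:Edet}
 e^{F(s)}=(1+o(1))\,2\sqrt{2\pi n}\,p_n(s)\,e^{n(s^2-2)/4},
\end{equation}
where the $o(1)$ does not depend on $s$. So $F(s+v)-F(s)=nsv/2+nv^2/4+\log(p_n(s+v)/p_n(s))$.

Take $y=2\eta$. On a small fixed interval $|v|\le c$, these three terms integrate to $0$, $O(n\eta)$ and $o(1)$ respectively. On $|v|>c$ we have $F(s+v)-F(s)\le Cn\log(2+|v|)$, which contributes at most $Cn\eta$. Thus $\bar D^+\le(1+o(1))e^{F(s)}$. The same argument applies in sizes $n-2$ and $n-3$ after rescaling, and \eqref{eq:Edet} then changes by a bounded factor.

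Suppose now that $|E|>E_\infty$, so that $|s|\ge2+\kappa$. Choose $\ell$ of type (S) which equals $\log|\cdot-s|$ on $[-2-\kappa',2+\kappa']$ and dominates it on $[-C_0,C_0]$. Let $\chi_1\ge0$ be smooth, equal to zero on $[-2-\kappa'/2,2+\kappa'/2]$ and to one outside $[-2-\kappa',2+\kappa']$. Then $D=e^{\Tr\ell}$ and $D^+=e^{\Tr(\ell+\chi_1)}$ satisfy the pointwise bounds.

The traces of $\ell$, of $\ell+\chi_1$ and of $\log\max(|\cdot-s|,\kappa-\kappa')$ at $W_{n-1}$ are $O(1)$-Lipschitz functions of standard Gaussians. The last one dominates $\log|\det(W_{n-1}-s)|$, and all three equal it outside an event of probability $e^{-cn}$. Gaussian concentration and Cauchy--Schwarz give the claim about the means.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:deformed}]
Add to $X^0|_U$ a symmetric matrix Brownian motion with off-diagonal variance $\sigma/n$ at time $\sigma\le\vartheta$. Let $G_\sigma$ be the resolvent, and $m_\sigma=n^{-1}\Tr G_\sigma$. Fix $u\in[\log^2n,n^{2/3}]$ and $y\in[u\log^3n/n,1]$. With $z_0$ as in \eqref{eq:H}, put
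\[
 \bar m(y)=m_0(z_0),\qquad v=\Im\bar m(y),\qquad z_\sigma=z_0-\sigma\bar m(y),\qquad y_\sigma=\Im z_\sigma.
\]
By It\^o's formula, $\Delta_\sigma=m_\sigma(z_\sigma)-\bar m(y)$ satisfies
\[
 d\Delta_\sigma=d\mathcal M_\sigma+\big(\Delta_\sigma n^{-1}\Tr G_\sigma^2+n^{-2}\Tr G_\sigma^3\big)d\sigma,
\]
where $\mathcal M$ is a martingale with quadratic variation rate at most $2n^{-3}\Tr|G_\sigma|^4$.

Stop when $|\Delta_\sigma|$ reaches $u\log^2n/(ny_\sigma)$. Until then, $\Im m_\sigma\le v+|\Delta_\sigma|\le2v$. Recall that $n^{-1}\Tr|G_\sigma|^2=\Im m_\sigma/y_\sigma$ and $dy_\sigma=-v\,d\sigma$. It follows that the last drift term integrates to at most $2/(ny_\sigma)$, and that the quadratic variation is at most $2/(ny_\sigma)^2$. The exponential martingale inequality, on dyadic scales of $y_\sigma$, gives $|\mathcal M_\sigma|\le u/(ny_\sigma)$ throughout, except with probability $e^{-cu^2}$.

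The coefficient of $\Delta_\sigma$ has modulus at most $(v+|\Delta_\sigma|)/y_\sigma$. The exponential of the integral of this bound over $[\sigma',\sigma]$ is at most $2y_{\sigma'}/y_\sigma$. By Gr\"onwall's inequality, $|\Delta_\sigma|\le Cu\log n/(ny_\sigma)$, so the process is never stopped.

Let $m(z)=n^{-1}\Tr(X-z)^{-1}$. By interlacing, it differs from $m_\vartheta$ by $O(1/(ny))$. Take a grid in $y$ of mesh $n^{-5}$, and redefine $\bar m$ to be constant between grid points. With probability at least $1-e^{-cu^2}$,
\begin{equation}\label{eq:local}
 |m(s+\ii y)-\bar m(y)|\le\frac{Cu\log n}{ny}\qquad\text{for all }y\in[u\log^3n/n,1].
\end{equation}

For (i), write
\[
 \log D(X)=\log|\det(X-s-\ii)|-n\int_{\eta'}^1\Im m(s+\ii y)\,dy.
\]
The first term is an $O(1)$-Lipschitz function of standard Gaussians. Let $\mathfrak m$ be its mean minus $n\int_{\eta'}^1\Im\bar m$. For $y$ below the range of \eqref{eq:local}, use that $y\Im m(s+\ii y)$ is increasing. We obtain
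\[
 \bbP(|\log D(X)-\mathfrak m|>Cu\log^4n)\le Ce^{-cu^2}.
\]
The integral term is always $O(n\log n)$. Integrating the tail bound up to $u=n^{2/3}$, and using Cauchy--Schwarz beyond it, proves (i).

For (ii), take $u=n^\varepsilon/\log^3n$ and a dyadic $y\in[1/(tn),1]$. Let $R$ be the imaginary part of the resolvent of $X|_{\bv^\perp}$ at $s+\ii y$, and let $\bh=\Pi_{\bv^\perp}X\bv$. The Schur complement formula gives
\[
 |\langle\bv,(X-s-\ii y)^{-1}\bv\rangle|\le1/\langle\bh,R\bh\rangle.
\]
Put $\Pi=\Pi_{U\cap\bv^\perp}$. By \eqref{eq:local} and interlacing, $\Tr(\Pi R)\ge cn$ except with probability $e^{-cu^2}$. Also $\|R\|_\op\le1/y$.

Given $R$, the vector $\bh$ is Gaussian with covariance $\vartheta\Pi/n$. Anderson's inequality and the lower tail bound for positive Gaussian quadratic forms give $\langle\bh,R\bh\rangle\ge ct$, except with probability $e^{-cny}$. So, with the required probability, the spectral measure of $X$ at $\bv$ gives mass at most $Cy/t$ to $[s-y,s+y]$ for all these $y$. Summing over the dyadic scales,
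\[
 \langle\bv,|G|\bv\rangle\le\frac{C}{t^2n\eta}+\frac{C\log n}t\le Ct^{-3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Reweight the law of $Y$ by $\varphi_t^V$. It becomes the law of $\ba'+Z$, where $|a_i'|\le|a_i|$ and $Z$ is centred Gaussian with covariance at most $t(1-t)I$. We have $y^2/2-H_i(y)\le(|y|-K_i)_+^2/2$, and
\[
 (|a_i'+Z_i|-K_i)_+^2\le(1+t)(|Z_i|-K_i/2)_+^2+(1+t^{-1})(|a_i'|-K_i/2)_+^2.
\]
The function $\exp(\frac{1+t}{2t}\sum_i(|Z_i|-K_i/2)_+^2)$ is convex. Its mean can therefore only increase if the covariance of $Z$ is raised to $\frac t{1+t}I_d$. It is then at most $\prod_i(1+e^{-K_i^2/8})=1+o(1)$. This proves the first claim.

A further weight $e^{\pm Y_i}$ costs a factor of at most $e^{|a_i|+t}$, and moves the mean by at most $t$. Under the stated assumption, the same argument gives $e^{-K_i}\bbE\psi_{\pm\be_i}\le Ce^{-K_i/2}\bbE\varphi_t^V$. Now sum over $i$.
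\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lindeberg}]
There will be polynomially many replacements, and the terms $w_2$ contribute $\negl$ to each. We omit them from the notation. Let $w(u)$ be the expectation of $F$ under a hybrid with the entry $S$ frozen at $u$. By \eqref{eq:tame}, $|\log(w(u)/w(0))|\le Cd_S|u|$. The entries have sub-Gaussian norm $O(1/t)$, so $w(0)$, $\bbE w(\zeta_S)$ and $\bbE w(\zeta^\Gauss_S)$ are comparable. Taylor's theorem gives
\begin{equation}\label{eq:step}
 \bbE w(\zeta_S)-\bbE w(\zeta^\Gauss_S)=\tfrac16\bbE[\zeta_S^3]\,w'''(0)+O\big((d_S/t)^4w(0)\big).
\end{equation}
As $|w'''(0)|\le Cd_S^3w(0)$, each replacement changes the expectation by a factor $\exp(O((d_S/t)^3))$. This proves (i). It also proves (ii) for $r\ge4$, since then $\sum_S(d_S/t)^3\le n^{-1/5}$.

Let $r=3$ and $d=\max_Sd_S$. Choose an index $i$ of odd multiplicity in $S$, and make all other entries containing $i$ Gaussian. These at most $n^2$ replacements change $w(0)$ by a factor $1+o(1)$. Apply Taylor's theorem to $\partial_S^3F$, using \eqref{eq:tame} with $j=j'=3$. Each replacement changes $w'''(0)$ by $O(d^3(d/t)^3w(0))$.

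After the replacements, invariance under the $i$th sign change makes $w$ even, so its third derivative vanishes at zero. Hence the original $w$ satisfies $|w'''(0)|\le Cn^2d^3(d/t)^3w(0)$. The relative errors in \eqref{eq:step} now sum to $O(n^5(d/t)^6+n^3(d/t)^4)=O(n^{-2/5})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cluster}]
Let $\Omega_1$ be the event that the multilinear norm of $\cT$ is at most $t^{-2}\sqrt n$, and that
\[
 n^{-1}\Im\Tr(X(\bx)-s-\ii t)^{-1}\le2\qquad\text{for all }\bx\in\bbS^{n-1},\ |s|\le\gamma E_0.
\]
By Hoeffding's inequality and a net of size $C^n$, the first condition fails with probability at most $\exp(-cnt^{-2})$. Given the first condition, the second follows from Lemma~\ref{lem:global} on a $1/n$-net of the sphere. This gives the bound on $\bbP(\Omega_1^c)$.

Let $\bx$ have energy $E$. For $\bv\in\bx^\perp$ with $\|\bv\|\le2\delta$, put
\[
 F(\bv)=\frac1{\sqrt{r(r-1)n}}\,f\Big(\frac{\bx+\bv}{\|\bx+\bv\|}\Big).
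\]
Its Hessian at zero is $X(\bx)-\gamma E$, and its third derivative has norm at most $Ct^{-2}$. Any two of its critical points $\bv,\bv'$ therefore satisfy
\[
 \|(X(\bx)-\gamma E)(\bv-\bv')\|\le Ct^{-2}\delta\|\bv-\bv'\|=Ct^2\|\bv-\bv'\|.
\]
Let $P$ be the spectral projection of $X(\bx)$ onto $[\gamma E-t,\gamma E+t]$. On $\Omega_1$ its rank is at most $4tn$, and the last display gives $\|P(\bv-\bv')\|\ge\|\bv-\bv'\|/2$.

The same Taylor estimate, centred at any of the eigenvectors being counted, shows that these eigenvectors are $n^{-3}$-separated. Their images under $P$ thus form a $cn^{-3}$-separated subset of a unit ball of dimension at most $4tn$. There are at most $(Cn^3)^{4tn}$ of them.
\end{proof}

\end{document}
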